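# On the Dimension Dependence of Lipschitz Constant Estimation: Exact Bases and Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of estimating the Lipschitz constant of a black-box function grows exponentially with the input dimension, but existing bounds leave the base of the exponential undetermined by a power of the dimension. We work in the setting of Huang, Roberts and Calliess (2023): the target is defined on $[0,M]^d$, its second-order partial derivatives are bounded by $K$, and its $\|\cdot\|_p$-Lipschitz constant is required to accuracy $\epsilon$.

For randomised algorithms with noiseless queries, we determine the best constant in the small-$\epsilon$ sample complexity $(C(d,p)MK/\epsilon)^d$. As $d\to\infty$, it is asymptotic to $d/(2\pi\sqrt e)$ for $p=2$ and to $\sqrt{d/(8\pi e)}$ for $p=1$. The previous lower bounds were $1/20$ and $1/(20\sqrt d)$. The extremal function for $p=2$ is built from the heat equation.

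At coarse accuracy and for $p>1$, the exact exponent in $d$ is Shannon's rate–distortion function of a fair bit. The cost then saturates: for $p=2$ it is $2^{d+o(d)}$ throughout $2d\le\epsilon/(MK)=o(d^{3/2})$. For $p=1$, we find a range of accuracies on which randomised and deterministic algorithms have different exact exponents. Finally, for noiseless queries and $\epsilon\le MK$, uniform random sampling is suboptimal by a factor of at least $(c\sqrt d)^d$.

## 1 Introduction

Lipschitz constants determine which regions a global optimiser may discard (Malherbe and Vayatis (2017)) and how wide the error bars of a set-membership model must be (Milanese and Novara (2004)). They usually have to be learned from function values. The main estimators maximise pairwise slopes (Strongin (1973), Wood and Zhang (1996)), slopes corrected for bounded noise (Novara et al. (2013), Calliess et al. (2020)), or sampled gradient norms (Weng et al. (2018)).

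Huang et al. (2023) began the minimax study of this problem, with the aim of making its curse of dimensionality precise. For $p\in\{1,2\}$ they showed that $(C(d,p)MK/\epsilon)^d$ noiseless queries are necessary, with $C(d,p)=d^{1/2-1/p}/20$, and noted that this constant was not optimised. Their least squares estimator LCLS attains the same power of $\epsilon$, with a base of at least $8d^{5/2}$ in its guarantee. The two bounds therefore differ by a factor of at least $d^{5d/2}$, and the lower bound is trivial once $\epsilon\ge MK/20$. Paquier et al. (2026) treat the related task of minimising a partial derivative from noisy queries, with constants whose dependence on $d$ is unspecified.

The dependence on $d$ is better understood for function values. Hinrichs et al. (2014) prove the curse of dimensionality for the integration of smooth functions. Closest to our work, Krieg (2019) shows that deterministic uniform recovery under bounded partial derivatives up to order two takes $(\Theta(d/\epsilon))^{d/2}$ values. Applied to Lipschitz constants, the standard arguments leave a gap. With $q$ the conjugate exponent of $p$, a radial bump gives a base of order $\sqrt d$, while covering the cube gives one of order $d^{1+1/q}$.

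We show that the correct order is $d^{1/2+1/q}$, and we compute the leading constant for $p=1$ and for $p\ge2$. We also describe what happens when $d$ grows at coarse accuracy. To our knowledge, no bounds matching in $d$ were previously available for this problem.

### 1.1 Contributions and Outline of Paper

1. In Section 2, we prove lower bounds that hold for all randomised adaptive algorithms, at high accuracy (Theorem 2.2) and at coarse accuracy (Theorem 2.3).
2. In Section 3, we match them with a non-adaptive algorithm. This yields:
   - the optimal constant for randomised algorithms when $p=1$ or $p\ge2$, in the limit $\epsilon\to0$ followed by $d\to\infty$ (Corollary 3.5);
   - the exact exponent and its saturation at $2^d$ when $p>1$ (Theorem 3.6).
3. Also in Section 3, we determine the noiseless base up to an absolute factor, for all $d$ and $p$ and all $\epsilon\le MK(d^{1/2+1/q}+d)$ (Theorem 3.7).
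4. In Section 4, we quantify the cost of determinism for $p=1$ on a range of coarse accuracies (Theorem 4.1), and the cost of uniform sampling (Proposition 4.2).

All proofs are given in the appendices.

## 2 Assumptions and Sample Complexity Lower Bounds

### 2.1 Basic Assumptions

Let $d\ge2$, $p\in[1,\infty]$ and $1/p+1/q=1$. The letters $c,C$ denote positive absolute constants.

**Assumption 1** *(Domain) The input space is $\mathcal X=[0,M]^d$.*

**Assumption 2** *(Functional) The target $f$ is $C^2$ on a neighbourhood of $\mathcal X$, and $|\partial_{ij}f|\le K$ on $\mathcal X$ for all $i,j$. We denote this class by $\mathcal F$.*

**Assumption 3** *(Oracle) A query at $x\in\mathcal X$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$.*

From now on $M=K=1$. The general case follows on replacing $\epsilon$ by $\epsilon/(MK)$ and $\sigma$ by $\sigma/(M^2K)$. The Lipschitz constant is $L(f)=\max_{\mathcal X}\|\nabla f\|_q$. Assumption 2 gives

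$$\|\nabla f(x)-\nabla f(y)\|_\infty\le\|x-y\|_1,\qquad \|\nabla f(x)-\nabla f(y)\|_q\le d^{1/q}\|x-y\|_1. \tag{1}$$

**Definition 2.1** *(Sample Complexities) Let $n_\sigma(\epsilon)$ be the smallest query budget with which a randomised adaptive algorithm achieves $\mathbb P(|\hat L-L(f)|\le\epsilon)\ge3/4$ for every $f\in\mathcal F$, and write $n=n_0$. For $\sigma=0$, let $n^{\rm det}$ be the corresponding quantity for deterministic algorithms, and $n^{\rm unif}$ that for algorithms with i.i.d. uniform inputs.*

Each of $n_\sigma$, $n^{\rm det}$ and $n^{\rm unif}$ is at least $n$. We take the worst case over all of $\mathcal F$, since the estimator does not know $L(f)$.

### 2.2 High-Accuracy Setting

Set

$$\underline\kappa=\begin{cases}1&p=1\\ \sqrt{2/\pi}&p>1,\end{cases}\qquad \overline\kappa=\begin{cases}1&p<2\\ \sqrt{2/\pi}&p\ge2,\end{cases}\qquad \underline B=\frac{\underline\kappa\, d^{1/2+1/q}}{\sqrt{8\pi e}},\qquad \overline B=\frac{\overline\kappa\, d^{1/2+1/q}}{\sqrt{8\pi e}}.$$

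Thus $\underline B=\overline B$ unless $1<p<2$.

**Theorem 2.2** *(Lower Bound – High Accuracy) There are numbers $\eta_d\in(0,1)$, depending only on $d$ and tending to $0$, such that for all $p$, $\epsilon>0$ and $\sigma\ge0$,*

$$n_\sigma(\epsilon)\ \ge\ \frac12\max\Big(1,\frac{\sigma^2}{\epsilon^4}\Big)\left(\frac{(1-\eta_d)\,\underline B}{\epsilon}\right)^d .$$

The construction uses the fact that an entrywise bound allows curvature $d$ along the main diagonal. Consider a function $\Phi(s,w)$ of $s=\sum_iy_i$ and $w=(1-\|y\|_2^2)/2$. In high dimension, its off-diagonal Hessian entries are approximately $\Phi_{ss}$, and its diagonal entries are approximately $\Phi_{ss}-\Phi_w$. Assumption 2 thus becomes a heat equation with bounded forcing, in which $w$ plays the role of time. The forcing $\operatorname{sign}(s)$ produces the slope $\sqrt{2/\pi}$ in every coordinate at once.

### 2.3 Coarse-Accuracy Setting

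For $0<\rho<1/2$, the rate–distortion function of a fair bit (Shannon (1959)) is

$$R(\rho)=\ln2+\rho\ln\rho+(1-\rho)\ln(1-\rho)=\max_{\lambda\ge0}\Big[\ln\frac{2}{1+e^{-\lambda}}-\lambda\rho\Big].$$

**Theorem 2.3** *(Lower Bound – Coarse Accuracy) If $\epsilon=\frac\rho2d^{1+1/q}$ with $0<\rho<1/2$, then $n(\epsilon)\ge\frac12e^{dR(\rho)}$.*

For $p<2$, a third family of functions becomes relevant.

**Proposition 2.4** *(Lower Bound – Intermediate Accuracy) If $\epsilon\ge1$, then $n(\epsilon)\ge\frac12\big(d/(257\epsilon)\big)^{d/2}$.*

## 3 Lipschitz Estimation by Gradient Search (LEGS)

### 3.1 Overview

The algorithm maximises finite-difference gradients over a set of candidate points. The idea is standard, and the work lies in showing how few candidates are needed. We call $L(f)-\|\nabla f(x)\|_q\ge0$ the *deficit* of $x$.

> **Algorithm 1** (LEGS)
>
> **Input:** a finite set $\mathcal C\subset\mathcal X$, a step $t\in(0,1/2]$ and a slack $D$.
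>
> 1. For each $x\in\mathcal C$, select $x$ and, for each $i$, one of the points $x\pm te_i$ that lies in $\mathcal X$. This gives $N=(d+1)|\mathcal C|$ inputs.
> 2. Average $\max(1,\lceil32\sigma^2t^{-4}\ln(20N)\rceil)$ queries at each input.
> 3. Form the vector $\widehat\nabla(x)$ of difference quotients at each $x\in\mathcal C$.
>
> **Output:** $\hat L=\max_{x\in\mathcal C}\|\widehat\nabla(x)\|_q+D/2$.

**Lemma 3.1** *(Accuracy of LEGS) Suppose that, with probability at least $9/10$, $\mathcal C$ contains a point of deficit at most $D$. Then $|\hat L-L(f)|\le D/2+d^{1/q}t$ with probability at least $3/4$. If $\sigma=0$, this error bound holds whenever $\mathcal C$ contains such a point.*

For example, $\mathcal C$ may consist of the centre of the cube, whose deficit is at most $d^{1+1/q}/2$ by (1). Hence $n^{\rm det}(\epsilon)\le d+1$ for $\epsilon>d^{1+1/q}/4$. By Theorem 2.3, the constant $1/4$ is exactly where the exponential cost begins.

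### 3.2 General Theoretical Analysis

The next two results locate points of small deficit. Let $\omega_d$ be the volume of the Euclidean unit ball.

**Proposition 3.2** *(Volume of Near-Maximisers) Let $x^*$ maximise $\|\nabla f\|_q$, and suppose that $x^*+[-2r,2r]^d\subset\mathcal X$. The points of deficit at most $(1+1/d)\,\overline\kappa\,d^{1/q}r$ then form a set of volume at least $\omega_dr^d/(d+1)$.*

Inequality (1) alone would give a deficit of $d^{1/2+1/q}r$ on a ball of radius $r$. We gain a factor $\sqrt d$ because $\nabla f$ is a gradient field.

**Proposition 3.3** *(Vertex Principle) For every $f\in\mathcal F$, some vertex of $\mathcal X$ has deficit at most*

$$E_d=\sqrt2\,d^{1/2+1/q}+\tfrac12d+\tfrac12d^{1/q}.$$

For $p=2$, the gradient norm can vary by $d^{3/2}$ over the cube. Its maximum is nevertheless attained at a vertex up to $O(d)$, with no convexity assumption on $f$.

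### 3.3 Sample Complexity Upper Bounds

**Theorem 3.4** *(Upper Bound – High Accuracy) For all $d$ and $p$,*

$$\limsup_{\epsilon\to0}\epsilon^d\,n(\epsilon)\le Cd^{5/2}\,\overline B^{\,d},\qquad \limsup_{\epsilon\to0}\frac{\epsilon^{d+4}\,n_\sigma(\epsilon)}{\ln(1/\epsilon)}\le Cd^{12}\sigma^2\,\overline B^{\,d}\quad(\sigma>0).$$

Taking $d$-th roots in Theorems 2.2 and 3.4 gives our first main result.

**Corollary 3.5** *(Optimal Constant) Let $C^*(d,p)$ be either the lower or the upper limit of $\epsilon\,n(\epsilon)^{1/d}$ as $\epsilon\to0$. Then, as $d\to\infty$,*

$$C^*(d,1)\sim\sqrt{\frac d{8\pi e}},\qquad C^*(d,p)\sim\frac{d^{1/2+1/q}}{2\pi\sqrt e}\quad(p\ge2).$$

For $1<p<2$, the bounds differ asymptotically by a factor $\sqrt{\pi/2}$. For $p=1$ and $p\ge2$, the noisy bounds have the same base as the noiseless ones, but differ from each other by a factor $\ln(1/\epsilon)$.

**Theorem 3.6** *(Exact Exponent and Saturation) Fix $p>1$ and $\sigma\ge0$, and let $d\to\infty$.*

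1. *If $\epsilon=\frac\rho2d^{1+1/q}$ for a fixed $\rho\in(0,1/2)$, then $\frac1d\ln n_\sigma(\epsilon)\to R(\rho)$.*
2. *If $d^{1/2+1/q}+d\le\epsilon=o(d^{1+1/q})$, then $\frac1d\ln n_\sigma(\epsilon)\to\ln2$.*

*Both limits also hold for $n^{\rm det}$.*

The remaining accuracies are covered, up to a constant in the base, by applying the noise-corrected Strongin estimator to a grid interpolant.

**Theorem 3.7** *(Bounds at Every Accuracy) Let $m(\epsilon)=d^{1/2+1/q}/\epsilon+\sqrt{d/\epsilon}$. For all $d$, $p$ and $\epsilon>0$,*

$$\tfrac12\big(c\,m(\epsilon)\big)^d\le n(\epsilon)\le n^{\rm det}(\epsilon)\le\big(1+\lceil m(\epsilon)\rceil\big)^d.$$

When $\epsilon\le d^{1/2+1/q}+d$ we have $m(\epsilon)\ge1$, so the two bases agree up to an absolute factor. Table 1 summarises the Euclidean case.

| Accuracy | $n(\epsilon)$ |
|---|---|
| $\epsilon>d^{3/2}/4$ | at most $d+1$ |
| $\epsilon=\rho d^{3/2}/2$, fixed $\rho\in(0,1/2)$ | $e^{dR(\rho)+o(d)}$ |
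| $2d\le\epsilon=o(d^{3/2})$ | $2^{d+o(d)}$ |
| $\epsilon\le2d$ | $(\Theta(d/\epsilon))^d$ |
| $\epsilon\to0$, then $d\to\infty$ | $\big((1+o(1))\,d/(2\pi\sqrt e\,\epsilon)\big)^d$ |

**Table 1:** Noiseless sample complexity for $p=2$ and $M=K=1$.

**Remark 3.8** *(The Case $p=1$) Theorem 3.7 gives $n(\epsilon)=(\Theta(d/\epsilon))^{d/2}$ for $p=1$ and $1\le\epsilon\le d$. The power of $\epsilon$ is halved on this range, and there is no saturation. The hypothesis $p>1$ in Theorem 3.6 is therefore necessary.*

## 4 Connections to Machine Learning and Related Fields

### 4.1 Global Optimisation

A deterministic optimality certificate requires a Lipschitz estimate that never fails. Exponential gaps between deterministic and randomised algorithms occur in nonsmooth optimisation (Kornowski (2026)). At the accuracies of Theorem 3.6, no such gap occurs here when $p>1$. For $p=1$ one does. Define

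$$J(\rho)=2\rho-1-\ln(2\rho)=\max_{\lambda\ge0}\big[\ln(1+\lambda/2)-\lambda\rho\big].$$

**Theorem 4.1** *(Cost of Determinism) Let $p=1$, fix $\rho\in(1/4,1/2)$ and put $\epsilon=\rho d/2$. As $d\to\infty$,*

$$\tfrac1d\ln n(\epsilon)\to R(\rho),\qquad\tfrac1d\ln n^{\rm det}(\epsilon)\to J(\rho),$$

*and $J(\rho)>R(\rho)$.*

As $\rho\downarrow1/4$, the two exponents approach $0.131$ and $0.193$.

### 4.2 Passive Data in System Identification

Uniform inputs are a common model for passive data, and they attain the optimal noisy rate in fixed dimension in Huang et al. (2023). In high dimension they stay far from the corners of the cube, as Polyak and Shcherbakov (2016) observed for Monte Carlo optimisation.

**Proposition 4.2** *(Cost of Uniform Sampling) For all $p$ and $\epsilon>0$,*

$$n^{\rm unif}(\epsilon)\ge\tfrac12\Big(\frac{d^{1+1/q}}{2e\epsilon}\Big)^d.$$

*If $\epsilon\le1$, then $n^{\rm unif}(\epsilon)\ge\frac12\big(\sqrt d/(8e)\big)^d\,n^{\rm det}(\epsilon)$.*

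**Remark 4.3** *(LCLS) LCLS fits an affine function on each of $I^d$ congruent cells and returns the largest slope norm. Suppose that the data are noiseless and the inputs in each cell are symmetric about its centre. For $f(x)=\frac12(\sum_ix_i)^2$, each fitted slope is the gradient at the centre, because the Taylor remainder is even. The error is then $d^{1+1/q}/(2I)$. Such implementations need $(d^{1+1/q}/(2\epsilon))^d$ cells, so they also lose a factor of order $\sqrt d$ in the base.*

## 5 Conclusions

For both norms considered by Huang et al. (2023), the constant in their noiseless lower bound can be increased by a factor of order $d$, and no further. For randomised algorithms we have found its exact asymptotic value. At coarse accuracy and for $p>1$, the problem reduces to covering the Hamming cube.

Four questions remain open here:

- the exact high-accuracy constant for deterministic algorithms;
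- the exact high-accuracy constant for $1<p<2$;
- the exact exponents for $p=1$ and $\rho\le1/4$;
- the exact exponent in the transition where $m(\epsilon)$ is of order one.

## A Proofs: Lower Bounds on Sample Complexity

We use the Stirling bounds $c\,d^{-1/2}(2\pi e/d)^{d/2}\le\omega_d\le(2\pi e/d)^{d/2}$. The following lemma is Bakhvalov's classical averaging argument (see Novak (1988)).

**Lemma A.1** *(Hidden Functions) Let $g$ be a random element of $\mathcal F$. Suppose that $L(g)>2\epsilon$ and $|g|\le a$ almost surely, and that $\mathbb P(g(x)\ne0)\le\beta$ for every $x\in\mathcal X$. Then $n(\epsilon)\ge1/(2\beta)$ and $n_\sigma(\epsilon)\ge\sigma^2/(\beta a^2)$.*

**Proof** Consider a successful algorithm with budget $N$. In the noiseless case, run it on $0$ and on $g$ with the same internal randomness. The queries made on $0$ are independent of $g$, so they all miss $\{g\neq0\}$ with probability at least $1-N\beta$. On this event the two outputs coincide, and one of them is wrong. Hence $1-N\beta\le1/2$.

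With noise, let $P_0$ and $P_g$ be the laws of the two runs. They are at total variation distance at least $1/2$ for each $g$. Pinsker's inequality and the chain rule give

$$\tfrac12\le\mathrm{KL}(P_0\|P_g)=\mathbb E_0\sum_{j\le N}\frac{g(x_j)^2}{2\sigma^2}.$$

The average of the right side over $g$ is at most $N\beta a^2/(2\sigma^2)$. ∎

**Proof of Theorem 2.2 (Lower Bound – High Accuracy).** All $o(1)$ terms refer to $d\to\infty$ and depend only on $d$. We construct $G\in C^2(\mathbb R^d)$ with $|G|\le1/2$ such that

$$|\partial_{ij}G|\le1+o(1),\qquad\|\nabla G(0)\|_q\ge(1-o(1))\,\underline\kappa\,d^{1/q},\qquad\operatorname{vol}\{G\ne0\}\le\Big((1+o(1))\sqrt{2\pi e/d}\Big)^d. \tag{2}$$

The factor $1-o(1)$ will be positive for every $d\ge2$.

*Auxiliary functions.* Put $b=d^{-1/4}$ and $\delta=b/8$. Let $h\in C^2(\mathbb R)$ be even, with $h(0)=0$ and $0\le h''\le1$, where $h''=1$ on $[-b,b]$ and $h''=0$ outside $[-2b,2b]$. Then $|h'|\le2b$, and $h(t)\ge b|t|/2$ for $|t|\ge b$. Therefore

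$$\int_{\mathbb R}e^{-dh}\le\sqrt{2\pi/d}+\frac4{db}e^{-db^2/2}=(1+o(1))\sqrt{2\pi/d}. \tag{3}$$

Let $\alpha$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$, with $|\alpha'|\le C/\delta$ and $\int|\alpha''|\le C/\delta$.

*Case $p>1$.* The function $V(s,u)=\operatorname{erf}\big(s/(2\sqrt{u+\delta})\big)$ solves $V_u=V_{ss}$ for $u\ge0$. Define

$$\Phi(s,w)=\int_0^\infty\alpha(w-u)V(s,u)\,du .$$

Then $\Phi$ is smooth and $|\Phi|\le\max(w,0)$. Differentiation and one integration by parts give

$$\Phi_w=\int_0^\infty\alpha'(w-u)V(s,u)\,du,\qquad\Phi_{ss}=\Phi_w-\alpha(w)V(s,0).$$

Both $\Phi_w$ and $\alpha(w)V(s,0)$ lie in $[0,1]$ when $s\ge0$, and in $[-1,0]$ when $s\le0$. It follows that

$$|\Phi_{ss}|\le1,\qquad|\Phi_{ss}-\Phi_w|\le1. \tag{4}$$

The formula for $\Phi_w$ also gives $|\Phi_{sw}|\le(\pi\delta)^{-1/2}$ and $|\Phi_{ww}|\le C/\delta$.

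Let $w(y)=\frac12-\sum_ih(y_i)$ and $G(y)=\Phi(\sum_iy_i,w(y))$. Then

$$\partial_{ij}G=\big[\Phi_{ss}-\mathbf 1_{i=j}h''(y_i)\Phi_w\big]-\Phi_{sw}\big(h'(y_i)+h'(y_j)\big)+\Phi_{ww}h'(y_i)h'(y_j).$$

The bracket is a convex combination of the two quantities bounded in (4). The other terms are $O(b/\sqrt\delta+b^2/\delta)=o(1)$.

Every coordinate of $\nabla G(0)$ equals

$$\Phi_s(0,\tfrac12)\ge\int_0^{1/2-\delta}\frac{du}{\sqrt{\pi(u+\delta)}}=\sqrt{2/\pi}\,\big(1-\sqrt{2\delta}\big).$$

Finally,

$$\operatorname{vol}\{G\ne0\}\le\operatorname{vol}\{w>0\}\le\int e^{dw}=e^{d/2}\Big(\int e^{-dh}\Big)^d.$$

Together with (3), these estimates prove (2).

*Case $p=1$.* Let $\varphi_0$ be the odd $C^1$ function with $\varphi_0'(0)=1$ whose second derivative is $-1$ on $(0,1+1/\sqrt2)$, $+1$ on $(1+1/\sqrt2,1+\sqrt2)$ and $0$ beyond. It vanishes beyond $1+\sqrt2$. Mollifying at scale $\delta$ gives a smooth $\varphi$ supported in $[-3,3]$ with

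$$|\varphi|\le\tfrac12,\qquad|\varphi'|\le1,\qquad|\varphi''|\le1,\qquad\varphi'(0)\ge1-\delta.$$

Put $w(y)=\frac12-\sum_{i\ge2}h(y_i)$ and $G(y)=2\varphi(y_1)\int_0^{w(y)}\alpha$. For $i,j\ge2$,

$$|\partial_{11}G|\le1,\qquad|\partial_{1j}G|\le4b,\qquad|\partial_{ij}G|\le1+4b^2\|\alpha'\|_\infty.$$

Moreover, $\partial_1G(0)\ge(1-\delta)(1-2\delta)$ and $\operatorname{vol}\{G\ne0\}\le6e^{d/2}(\int e^{-dh})^{d-1}$. By (3), this proves (2) again.

*Conclusion.* Let $z$ be uniform on $\mathcal X$ and set

$$g(x)=\frac{r^2\,G((x-z)/r)}{\max(1,\max_{i,j}\|\partial_{ij}G\|_\infty)}.$$

Then $g\in\mathcal F$. By (2), a choice $r=(1+o(1))\,2\epsilon/(\underline\kappa d^{1/q})$ ensures $L(g)\ge\|\nabla g(z)\|_q>2\epsilon$. Lemma A.1 applies with

$$\beta=r^d\operatorname{vol}\{G\ne0\}\le\big((1+o(1))\epsilon/\underline B\big)^d,\qquad a=r^2/2\le C\epsilon^2.$$

The remaining absolute constant is absorbed into $(1-\eta_d)^d$. ∎

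**Proof of Theorem 2.3 (Lower Bound – Coarse Accuracy).** For $\gamma>0$, let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(t)=\min(t/\gamma,1)$ for $t\ge0$. For a vertex $v$ and $T>0$, put

$$g_v(x)=\psi(T-\|x-v\|_1). \tag{5}$$

On the cube, $\|x-v\|_1$ is affine with coefficients $\pm1$. Hence $g_v\in\mathcal F$ and $L(g_v)\ge d^{1/q}(T-\gamma)$.

Take $T=\rho'd$ with $\rho<\rho'<1/2$, and take $\gamma$ so small that $L(g_v)>2\epsilon$. Let $v$ be a uniform vertex. For $\lambda\ge0$, convexity in $x_i$ gives

$$\mathbb Ee^{-\lambda|x_i-v_i|}=\tfrac12\big(e^{-\lambda x_i}+e^{-\lambda(1-x_i)}\big)\le\tfrac12(1+e^{-\lambda}).$$

Chernoff's bound yields $\mathbb P(g_v(x)\ne0)\le e^{-dR(\rho')}$ for every $x\in\mathcal X$. Apply Lemma A.1 and let $\rho'\downarrow\rho$. ∎

**Proof of Proposition 2.4 (Lower Bound – Intermediate Accuracy).** Let $\chi$ vanish on $(-\infty,0]$, with $\chi''(t)=\max(0,1-|t-1|)$. Then

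$$0\le\chi'\le1,\qquad0\le\chi''\le1,\qquad\chi(t)\ge t-1. \tag{6}$$

For $z$ uniform on $\mathcal X$, put $k(x)=\chi\big((15\epsilon-\|x-z\|_2^2)/2\big)$. On $\mathcal X$ we have $|\partial_ik|\le1$. Also

$$\partial_{ij}k=\chi''\cdot(x_i-z_i)(x_j-z_j)-\chi'\cdot\mathbf 1_{i=j}\in[-1,1].$$

Thus $g=\frac13(x_1-z_1)k$ belongs to $\mathcal F$, and $\partial_1g(z)\ge(7.5\epsilon-1)/3>2\epsilon$. Lemma A.1 applies with $\beta=\omega_d(15\epsilon)^{d/2}\le(257\epsilon/d)^{d/2}$. ∎

## B Proofs: Theoretical Properties of LEGS

Throughout, $L=L(f)$ and $x^*$ maximises $\|\nabla f\|_q$. We fix $u$ with $\|u\|_p=1$ and $\partial_uf(x^*)=L$. Note that $\|u\|_\infty\le1$, $\|u\|_1\le d^{1/q}$ and $\partial_uf\le\|\nabla f\|_q$.

### B.1 Technical Lemmas

The first lemma is a form of the interior gradient estimate for Poisson's equation (Gilbarg and Trudinger (2001)), with the constants tracked.

**Lemma B.1** *(Ball Averages) Let $Y$ be uniform on the Euclidean unit ball. If the ball of radius $r$ about $x$ lies in $\mathcal X$, then*

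$$|\mathbb Ef(x+rY)-f(x)|\le\frac{r^2}2,\qquad|\mathbb E\partial_uf(x+rY)-\partial_uf(x)|\le\sqrt{\frac{2d}\pi}\,\|u\|_2\,r .$$

**Proof** By approximation we may assume that $f$ is smooth. The function $\nu(y)=(1-\|y\|_2^2)/2$ vanishes on the unit sphere, and $\nabla\nu=-y$. For smooth $\phi$, integration by parts therefore gives

$$\frac d{ds}\mathbb E\phi(x+sY)=s\,\mathbb E\big[\nu(Y)\Delta\phi(x+sY)\big].$$

Take $\phi=f$. Since $|\Delta f|\le d$ and $\mathbb E\nu(Y)=1/(d+2)$, the first claim follows.

For $\phi=\partial_uf$, a second integration by parts turns the right side into $\mathbb E[\langle u,Y\rangle\Delta f(x+sY)]$. Its modulus is at most $d\|u\|_2\,\mathbb E|Y_1|$. By log-convexity of $\Gamma$,

$$\mathbb E|Y_1|=\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma(d/2+3/2)}\le\sqrt{\frac2{\pi(d+1)}}.$$

Integrating over $s\in[0,r]$ gives the second claim. ∎

The next lemma is a Landau–Kolmogorov inequality for the estimator of Novara et al. (2013) and Calliess et al. (2020).

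**Lemma B.2** *(Slopes of an Approximant) Let $A>0$ and $\sup_{\mathcal X}|F-f|\le A$. Put*

$$S_A(F)=\sup_{x\ne y}\frac{F(y)-F(x)-2A}{\|y-x\|_p}.$$

*Then $L-4d^{1/q}\sqrt A-4A\le S_A(F)\le L$.*

**Proof** The upper bound is immediate. Let $0<s\le1$. Since $s|u_i|\le1$, we can choose $x$ such that $x$ and $x+su$ lie in $\mathcal X$ and each $x_i^*$ lies between $x_i$ and $x_i+su_i$.

Every point of the segment $[x,x+su]$ is within $\ell_1$-distance $s\|u\|_1$ of $x^*$. By (1), $\partial_uf\ge L-sd^{2/q}$ on this segment. Hence

$$S_A(F)\ge L-sd^{2/q}-4A/s.$$

Take $s=\min(1,2\sqrt A\,d^{-1/q})$. ∎

Let $F_I$ be the piecewise multilinear interpolant of $f$ on the grid $\{0,1/I,\dots,1\}^d$. Interpolating one coordinate at a time adds an error of at most $1/(8I^2)$ per step, so

$$\sup_{\mathcal X}|F_I-f|\le d/(8I^2). \tag{7}$$

A bound of this type also underlies Krieg (2019).

### B.2 Proofs of the Main Results

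**Proof of Lemma 3.1 (Accuracy of LEGS).** By the Gaussian tail bound and a union bound, all $N$ averages are within $t^2/4$ of the true values with probability at least $9/10$. On this event,

$$\|\widehat\nabla(x)-\nabla f(x)\|_\infty\le t/2+2(t^2/4)/t=t$$

for all $x\in\mathcal C$. If $\mathcal C$ contains a point of deficit at most $D$, the maximum in Algorithm 1 lies in $[L-D-d^{1/q}t,\ L+d^{1/q}t]$. ∎

**Proof of Proposition 3.2 (Volume of Near-Maximisers).** We construct a random point $X\in\mathcal X$ with density at most $1/(\omega_dr^d)$ such that

$$\mathbb E\partial_uf(X)\ge L-\overline\kappa\,d^{1/q}r. \tag{8}$$

This suffices. The deficit of $X$ is then non-negative with mean at most $\overline\kappa d^{1/q}r$. By Markov's inequality, it is at most $(1+1/d)\overline\kappa d^{1/q}r$ with probability at least $1/(d+1)$. The density bound converts this probability into the stated volume.

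For $p\ge2$, take $X=x^*+rY$. Since $\|u\|_2\le d^{1/q-1/2}$, Lemma B.1 gives (8).

For $p<2$, put $s=r/\|u\|_1$ and $X=x^*+rY+Tu$, where $T$ is uniform on $[-s,s]$ and independent of $Y$. By the first part of Lemma B.1 and then (1),

$$\mathbb E\partial_uf(X)\ge\frac{f(x^*+su)-f(x^*-su)-r^2}{2s}\ge L-\frac{s\|u\|_1^2}2-\frac{r^2}{2s}=L-r\|u\|_1.$$

This implies (8). ∎

**Proof of Proposition 3.3 (Vertex Principle).** Apply Lemma B.2 to $F=F_1$ with $A=d/8$, as (7) permits. Since $S_A(F)\le L(F)$, we obtain

$$L(F)\ge L-\sqrt2d^{1/2+1/q}-d/2.$$

Each $\partial_iF$ is multilinear. Hence $\nabla F(x)$ is a convex combination of the vectors $\nabla F(v)$ at the vertices, and $L(F)=\max_v\|\nabla F(v)\|_q$.

Finally, $\partial_iF(v)$ is the mean of $\partial_if$ along an edge through $v$, so it is within $1/2$ of $\partial_if(v)$. ∎

**Proof of Theorem 3.4 (Upper Bound – High Accuracy).** Run LEGS with $t=\epsilon d^{-1-1/q}$ and $D=2\epsilon(1-1/d)$, so that $D/2+d^{1/q}t=\epsilon$. Define $r$ by $(1+1/d)\overline\kappa d^{1/q}r=D$. Let $\mathcal C$ be the union of two sets:

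- $\lceil3(d+1)/(\omega_dr^d)\rceil$ independent uniform points;
- an $\ell_1$-net of radius $Dd^{-1/q}$ for the points within $2r$ of the boundary.

If $x^*$ lies in this boundary layer, the net contains a point of deficit at most $D$, by (1). Otherwise, Proposition 3.2 shows that the random set contains one with probability at least $1-e^{-3}>9/10$. Lemma 3.1 therefore applies.

For fixed $d$, both $r$ and the radius of the net are proportional to $\epsilon$. The net can thus be chosen with $O_d(\epsilon^{1-d})$ points, which is negligible as $\epsilon\to0$. Using $\big(\frac{d+1}{d-1}\big)^d\le9$, we have

$$\frac1{\omega_dr^d}\le C\sqrt d\,\Big(\frac{\overline B}\epsilon\Big)^d.$$

This proves the noiseless bound. With noise, each input is queried at most $Cd^9\sigma^2\epsilon^{-4}\ln(1/\epsilon)$ times once $\epsilon$ is small enough. ∎

**Proof of Theorem 3.6 (Exact Exponent and Saturation).** Both lower bounds follow from Theorem 2.3, using $R(\rho)\to\ln2$ as $\rho\to0$ for part 2. For the upper bounds, run LEGS with $t=1/2$. For fixed $\sigma$, repeated queries cost only a polynomial factor in $d$.

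For part 1, fix $0<\rho'<\rho$. A Hamming ball of radius $\rho'd$ contains a fraction $e^{-dR(\rho')-o(d)}$ of the vertices. By random selection and a union bound, some set $\mathcal C$ of $e^{dR(\rho')+o(d)}$ vertices is within distance $\rho'd$ of every vertex.

By Proposition 3.3 and (1), for every $f$ this set contains a point of deficit at most $D=\rho'd^{1+1/q}+E_d$. Since $q<\infty$, we have $E_d=o(d^{1+1/q})$. The error in Lemma 3.1 is therefore below $\epsilon$ for large $d$. Now let $\rho'\uparrow\rho$.

For part 2, let $\mathcal C$ consist of all vertices and take $D=E_d$. The error is at most $(E_d+d^{1/q})/2\le d^{1/2+1/q}+d$.

Both algorithms are deterministic when $\sigma=0$. ∎

**Proof of Theorem 3.7 (Bounds at Every Accuracy).** We have $\inf_d(1-\eta_d)>0$, and $\sqrt{d/\epsilon}\le d^{1/2+1/q}/\epsilon$ when $\epsilon\le1$. The lower bound therefore follows from Theorem 2.2 and Proposition 2.4.

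For the upper bound, take $I=\lceil m(\epsilon)\rceil$ and $A=d/(8I^2)$. Query the $(I+1)^d$ grid points and output $S_A(F_I)+2d^{1/q}\sqrt A+2A$. By Lemma B.2 and (7), the error is at most

$$\frac{d^{1/2+1/q}}{\sqrt2\,I}+\frac d{4I^2}\le\Big(\frac1{\sqrt2}+\frac14\Big)\epsilon<\epsilon .$$

∎

## C Proofs: Determinism and Uniform Sampling

For $\lambda\ge0$, define the probability measure $\mu_\lambda=(\delta_0+\delta_1+\lambda\,\mathrm{Leb})/(2+\lambda)$ on $[0,1]$. It is the normalised weight measure of an interval from the theory of magnitude (Willerton (2014)). Direct integration gives

$$\int e^{-\lambda|s-t|}\,d\mu_\lambda(t)=\frac1{1+\lambda/2}\qquad\text{for every }s\in[0,1]. \tag{9}$$

The changes of measure below follow the usual proof of the source coding theorem (Berger (1971)).

**Proof of Theorem 4.1 (Cost of Determinism).** For $\lambda>0$ we have $2/(1+e^{-\lambda})=1+\tanh(\lambda/2)<1+\lambda/2$. The variational formulas then give $J(\rho)>R(\rho)$. The randomised lower bound is Theorem 2.3. Three bounds remain.

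For the two upper bounds, fix $\rho'\in(1/4,\rho)$. It suffices to find a candidate set of the required size, with $\rho'$ in place of $\rho$, that contains a point of deficit at most $\rho'd+o(d)$. We then apply Lemma 3.1 and let $\rho'\uparrow\rho$.

*Randomised upper bound.* Write $x^*=(x_1^*,y^*)$. By symmetry, assume that $\partial_1f(x^*)=L$ and that all $y_i^*\le1/2$. Put $\phi(y)=f(1,y)-f(0,y)$. Then $|\partial_i\phi|\le1$, $|\partial_{ii}\phi|\le2$, and $|\phi(y)-\partial_1f(s,y)|\le1/2$ for all $s\in[0,1]$.

Let the $Z_i$ be independent Bernoulli variables with means $\theta_i=\max(y_i^*,\rho')$. We replace $y_i^*$ by $Z_i$ one coordinate at a time. Rounding with mean $y_i^*$ lowers the expectation of $\phi$ by at most $y_i^*(1-y_i^*)$. Raising the mean to $\theta_i$ lowers it by at most a further $\theta_i-y_i^*$. The total loss per coordinate is at most $\theta_i-(y_i^*)^2$, which is at most $\rho'$ because $\rho'\ge1/4$. Hence

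$$\mathbb E\phi(Z)\ge\phi(y^*)-\rho'd.$$

By the bounded differences form of the Efron–Stein inequality, $\operatorname{Var}\phi(Z)\le d/4$.

Let $\Lambda$ be the logarithm of the density of the law of $Z$ with respect to the uniform law on $\{0,1\}^{d-1}$. Since $\theta_i\in[\rho',1/2]$, the variable $\Lambda(Z)$ has mean at most $dR(\rho')$ and variance at most $d(\ln3)^2/4\le d/3$. By Chebyshev's inequality, with probability at least $1/3$ we have both

$$\phi(Z)\ge\phi(y^*)-\rho'd-\sqrt d\qquad\text{and}\qquad\Lambda(Z)\le dR(\rho')+\sqrt d.$$

Consequently, a fraction at least $\frac13e^{-dR(\rho')-\sqrt d}$ of all vertices have deficit at most $\rho'd+\sqrt d+1$. It suffices to take $e^{dR(\rho')+o(d)}$ uniform random vertices.

*Deterministic upper bound.* By (9), the measure

$$Q_{s,\lambda}(dt)=(1+\lambda/2)e^{-\lambda|s-t|}\mu_\lambda(dt)$$

is a probability measure. Under it, the mean of $|s-t|$ is

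$$a(s,\lambda)=\tfrac12\int_0^se^{-\lambda\tau}d\tau+\tfrac12\int_0^{1-s}e^{-\lambda\tau}d\tau.$$

This function is $1$-Lipschitz in $\lambda$, with $a(s,0)=1/2$ and $a(s,4)\le1/4$. So for each $x\in\mathcal X$, some $\lambda\in\{0,1/d,2/d,\dots,4\}$ satisfies $|\sum_ia(x_i,\lambda)-\rho'd|\le1$.

Under $\bigotimes_iQ_{x_i,\lambda}$, Chebyshev's inequality shows that a point $z$ satisfies

$$\big|\,\|z-x\|_1-\rho'd\,\big|\le\sqrt d+1$$

with probability at least $3/4$. On this event, the density with respect to $\mu_\lambda^{\otimes d}$ is at most $e^{dJ(\rho')+4\sqrt d+4}$.

Now draw $\lambda$ uniformly from the finite set above, and then draw $z\sim\mu_\lambda^{\otimes d}$. The point $z$ falls within $\rho'd+\sqrt d+1$ of $x$ with probability at least $e^{-dJ(\rho')-o(d)}$, uniformly in $x$. A union bound over the grid $\{0,1/d,\dots,1\}^d$ gives an $\ell_1$-net of $\mathcal X$ with radius $\rho'd+o(d)$ and $e^{dJ(\rho')+o(d)}$ points. By (1), this net is a suitable candidate set for every $f$.

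*Deterministic lower bound.* Run a successful algorithm on $f=0$. Let $y^1,\dots,y^N\in[0,1]^{d-1}$ be its queries with the first coordinate removed. Put $\lambda=1/\rho-2\in(0,2)$. Averaging over $\mu_\lambda^{\otimes(d-1)}$ and using (9), we find a point $z$ with

$$\sum_je^{-\lambda\|z-y^j\|_1}\le N(1+\lambda/2)^{-(d-1)}.$$

Define affine functions and their soft minimum by

$$\ell_j(y)=\sum_i\operatorname{sign}(z_i-y_i^j)(y_i-y_i^j),\qquad\Psi(y)=-\frac1\lambda\ln\sum_je^{-\lambda\ell_j(y)}.$$

Since $\ell_j(y^j)=0$ and $\ell_j(z)=\|z-y^j\|_1$, we have

$$\Psi(y^j)\le0,\qquad\lambda\Psi(z)\ge(d-1)\ln(1+\lambda/2)-\ln N.$$

The first derivatives of $\Psi$ are averages of numbers in $[-1,1]$. Its second derivatives are $-\lambda$ times covariances of such numbers. Thus $|\partial_i\Psi|\le1$ and $|\partial_{ik}\Psi|\le\lambda$.

With $\chi$ as in (6) and $T=1/(2-\lambda)$, set

$$g(x_1,y)=(x_1-\tfrac12)\,T\,\chi(\Psi(y)/T).$$

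Then $\partial_{11}g=0$ and the mixed derivatives involving $x_1$ are bounded by $1$. All other second derivatives are bounded by $(\lambda+1/T)/2=1$. Hence $g\in\mathcal F$.

The function $g$ vanishes at every query, so the algorithm gives the same output on $g$ as on $0$. It follows that $\Psi(z)-T\le L(g)\le2\epsilon=\rho d$. Therefore

$$\ln N\ge(d-1)\ln(1+\lambda/2)-\lambda\rho d-\lambda T=dJ(\rho)-O_\rho(1).$$

∎

**Proof of Proposition 4.2 (Cost of Uniform Sampling).** Use the function (5) with $v=0$, $T>2\epsilon d^{-1/q}$ and $\gamma$ small enough that $L(g_0)>2\epsilon$. A uniform input falls in $\{g_0\ne0\}$ with probability at most $T^d/d!\le(eT/d)^d$. The coupling in Lemma A.1 gives $n^{\rm unif}(\epsilon)\ge\frac12(d/(eT))^d$. Letting $T\downarrow2\epsilon d^{-1/q}$ proves the first claim.

For $\epsilon\le1$, Theorem 3.7 gives $n^{\rm det}(\epsilon)\le(4d^{1/2+1/q}/\epsilon)^d$. Dividing the two bounds proves the second claim. ∎
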